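# Sharp error rates for model checks in inverse regression with convolution-type operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the null distribution of the bias-corrected $L_2$-statistic of Bissantz, Dette and Proksch in inverse regression. The errors are independent, with a common variance and bounded fourth moments. The Fourier transform of the kernel has no zeros and decays at a polynomial or exponential rate, and the cut-off frequency does not exceed the sampling rate. The results depend on an explicit effective dimension $d_n=o(n)$.

The statistic is asymptotically normal if and only if $d_n\to\infty$, and the error is then $O(d_n^{-1/2}+d_n/n)$. In the same regime, the distribution function of a studentized version has a pivotal approximation with error $O(\sqrt{d_n}/n)$ on bounded sets, even for lattice errors. For identically distributed errors, the first order is exact if the kurtosis differs from three. The second is exact if the third moment is nonzero and the decay is polynomial. The main tool is a dimension-free Gaussian comparison inequality for quadratic forms of large effective rank.

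*Keywords:* Inverse problems, Goodness-of-fit tests, Berry–Esseen bounds, Limit theorems for quadratic forms.

## 1 Introduction

Suppose that we observe
$$Y_j=K_\psi f(x_j)+\varepsilon_j,\qquad x_j=\frac{j}{na_n},\qquad j=-n,\dots,n, \tag{1}$$
where $K_\psi f=\psi*f$, the kernel $\psi$ is known, and the errors are independent and centred. Bissantz, Dette and Proksch (2009), hereafter BDP, test $H_0:f=f_0$ by the $L_2$-distance between $f_0$ and a Fourier estimator with bandwidth $h$. Their Theorem 1 states asymptotic normality under $H_0$. It assumes identically distributed errors with four moments, polynomial decay of the Fourier transform of $\psi$, and five conditions linking $h$, $a_n$ and $n$. No rate is given. Their simulations show that normal quantiles are inaccurate, and they use a bootstrap instead, without an analysis of its error.

The same difficulty occurs in direct regression (Härdle and Mammen (1993)), where Edgeworth expansions were developed by Fan and Linton (2003) and Gao and Gijbels (2008). Calibrating a ratio of quadratic forms under Gaussian errors is also classical; see Azzalini and Bowman (1993). In density deconvolution, Holzmann and Boysen (2006) showed that a supersmooth kernel can produce a non-normal limit for the integrated squared error.

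Under $H_0$ the bias-corrected statistic is a quadratic form in the errors, with an effective dimension $d_n$. For polynomial decay, $d_n=1/(a_nh)$. Götze and Tikhomirov (1999) compare quadratic forms with their Gaussian counterparts under three moments, with an error of order $n^{-1/2}$ at best. Götze, Tikhomirov and Yurchenko (2007) give a one-term Edgeworth expansion under six moments. Errors of order $1/n$ were obtained by Bentkus and Götze (1996, 1999), Götze and Zaitsev (2014) and, closest to our setting, Götze and Tikhomirov (2005). Those bounds depend on the dimension or on lower bounds for several normalized eigenvalues. Here all normalized eigenvalues tend to zero.

More recently, Liu et al. (2026) found the optimal rates under three moments for degenerate $U$-statistics with a fixed kernel. For squared norms in growing dimension, Naumov et al. (2026) obtain, under a spectral condition, an error of the order of the effective rank divided by $n$; see also Zhilova (2026). In model (1) this corresponds to $d_n/n$.

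We show that $d_n/n$ is in general the exact error of Gaussian comparison for the statistic of BDP, and that studentization reduces it to $\sqrt{d_n}/n$. The upper bounds need only four moments and a common variance. They cover polynomial and exponential decay and hold whenever $d_n$ and $n/d_n$ exceed a constant and $na_nh\ge1$. For example, if $d_n=n^{1/3}$, the bounds for the normal, the Gaussian and the studentized Gaussian approximation are of order $n^{-1/6}$, $n^{-2/3}$ and $n^{-5/6}$.

Section 2 introduces the notation. Section 3 treats simple hypotheses, and Section 4 linear composite hypotheses. Section 5 states the underlying inequality for quadratic forms. The proofs are in Section 6.

## 2 Prerequisites. Statistics, notation and assumptions

All functions in (1) are real. We take $\psi\in L_1$ and regression functions $f\in L_1\cap L_2$ with $K_\psi f$ continuous. We assume that $\mathcal F\psi(s)=\int\psi(t)e^{-ist}dt$ has no zeros. Put $N=2n+1$ and $\Delta_n=1/(na_n)$. The estimator of BDP is
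$$\hat f_n(t)=\frac1{2\pi}\int_{-1/h}^{1/h}\frac{\Delta_n\sum_jY_je^{-isx_j}}{\mathcal F\psi(s)}\,e^{ist}\,ds .$$
Let $\tilde f_0$ be its expectation under $H_0$. BDP consider
$$T_n=\|\hat f_n-f_0\|_2^2\qquad\text{and the bias-corrected}\qquad \tilde T_n=\|\hat f_n-\tilde f_0\|_2^2 .$$
With the residuals $\hat\varepsilon_j=Y_j-K_\psi f_0(x_j)$, Parseval's identity gives $\tilde T_n=\hat\varepsilon^\top A\hat\varepsilon$, where
$$A_{jk}=\frac{\Delta_n^2}{2\pi}\int w(s)e^{is(x_j-x_k)}ds,\qquad w=|\mathcal F\psi|^{-2}I_{[-1/h,1/h]} . \tag{2}$$
The matrix $A$ is real and positive semidefinite, and its diagonal is constant. Write $A^\circ=A-A_{00}I$. We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Define
$$W(y)=\frac{y^\top Ay-\operatorname{tr}A}{\sqrt2\,\|A\|_F},\qquad 
V(y)=\frac{N\,y^\top Ay/|y|^2-\operatorname{tr}A}{\sqrt2\,\|A^\circ\|_F},\qquad V(0)=0 .$$
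If $\sigma^2$ is the error variance, the standardized and the studentized statistic are
$$W_n=W(\hat\varepsilon/\sigma),\qquad V_n=V(\hat\varepsilon).$$
Their Gaussian counterparts are $W_n^*=W(Z)$ and $V_n^*=V(Z)$, where $Z$ is standard normal in $\mathbb R^N$. Neither $V_n$ nor the law of $V_n^*$ involves an unknown quantity.

We write $d_K$ for the Kolmogorov distance and $\mathcal N$ for a standard normal variable. The symbol $\asymp$ means that a ratio lies between two positive constants.

**Assumption A:** For some $\beta\ge0$, $\lambda\ge0$ and $\kappa>0$,
$$|\mathcal F\psi(s)|\asymp(1+|s|)^{-\beta}\exp(-\kappa|s|^\lambda),\qquad s\in\mathbb R .$$

The case $\lambda=0$ contains the kernels of BDP. The Cauchy and Gaussian kernels have $\lambda=1$ and $\lambda=2$.

**Assumption B:** The errors are independent, with $\mathbb E\varepsilon_j=0$, $\mathbb E\varepsilon_j^2=\sigma^2>0$ and $\mathbb E\varepsilon_j^4\le\mu\sigma^4$.

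**Assumption C:** $0<h\le1$ and $na_nh\ge1$.

Finally, put
$$d_n=\frac{h^{\lambda-1}}{a_n},\qquad D_n=\frac{(\operatorname{tr}A)^2}{\|A\|_F^2},\qquad \rho_n=\frac{\|A\|}{\|A\|_F}.$$
Lemma 6.1 shows that, under Assumptions A and C, $D_n\asymp\rho_n^{-2}\asymp d_n$ when $d_n\ge1$.

## 3 Testing of simple hypotheses

Our main result is part (iii) of the following theorem.

**Theorem 1.** *Let Assumptions A, B and C and $H_0:f=f_0$ hold. There are constants $d_0$ and $C$, depending only on $\psi$ and $\mu$, such that whenever $d_0\le d_n\le n/d_0$,*

*(i)* $\;d_K(W_n,\mathcal N)\le C\,(d_n^{-1/2}+d_n/n)$,

*(ii)* $\;d_K(W_n,W_n^*)\le C\,d_n/n$,

*(iii) for every $x\in\mathbb R$,*
$$|\mathbb P(V_n\le x)-\mathbb P(V_n^*\le x)|\le C\,\frac{\sqrt{d_n}+\min\{x^2,\log^2n\}}{n}.$$

The proof also covers kernels outside Assumption A. For any kernel with zero-free Fourier transform, (ii) and (iii) hold with $D_n$ in place of $d_n$, provided that $D_n\le N/2$ and $\rho_n\le c_0/2$. Here $c_0$ is the absolute constant of Theorem 4.

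Let $v_{1-\alpha}$ be the $(1-\alpha)$-quantile of the continuous law of $V_n^*$. The direction and the length of $Z$ are independent, so $\mathbb EV_n^{*2}=N/(N+2)$. Hence $v_{1-\alpha}^2\le1/\min(\alpha,1-\alpha)$. Under the conditions of Theorem 1, the test $\varphi_n=I\{V_n>v_{1-\alpha}\}$ therefore satisfies
$$|\mathbb E\varphi_n-\alpha|\le C_\alpha\frac{\sqrt{d_n}}{n}. \tag{3}$$
For $\lambda=0$ the right-hand side is $C_\alpha/(n\sqrt{a_nh})$.

None of the three orders can be improved in general.

**Theorem 2.** *Let Assumptions A, B and C and $H_0$ hold. Suppose that the errors have a common law not depending on $n$, that $d_n\to\infty$, and that $d_n/n\to0$. Then the following hold for some $c>0$ and all large $n$.*

*(a) If $\mathbb E\varepsilon_0^4\ne3\sigma^4$, then $d_K(W_n,\mathcal N)\ge c\,(d_n^{-1/2}+d_n/n)$ and $d_K(W_n,W_n^*)\ge c\,d_n/n$.*

*(b) If $\lambda=0$ and $\mathbb E\varepsilon_0^3\neq0$, then $\sup_{|x|\le1}|\mathbb P(V_n\le x)-\mathbb P(V_n^*\le x)|\ge c\sqrt{d_n}/n$.*

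In case (a), the error of the normal approximation is thus at least of order $n^{-1/3}$.

The next statement characterizes asymptotic normality and covers the uncorrected statistic. Put
$$\zeta_n=\sup_{|s|\le1/h}\Big|\Delta_n\sum_jK_\psi f_0(x_j)e^{-isx_j}-\mathcal F(K_\psi f_0)(s)\Big| .$$

**Corollary 1.** *Let Assumptions A, B and C and $H_0$ hold.*

*(a) If $d_n=o(n)$, then $W_n\to\mathcal N$ in distribution if and only if $d_n\to\infty$.*

*(b) If $d_0\le d_n\le n/d_0$, then*
$$d_K\Big(\frac{T_n-\mathbb ET_n}{\sqrt2\sigma^2\|A\|_F},\,\mathcal N\Big)\le C\Big(d_n^{-1/2}+\frac{d_n}n+\frac{na_n^2\zeta_n^2}{\sigma^2}\Big).$$

For a Gaussian kernel, the condition $d_n\to\infty$ reads $h/a_n\to\infty$.

**Remark 1 (comparison with BDP).** With $\gamma$ the order of a finite moment of $|K_\psi f_0|$, the conditions of BDP include
$$na_nh^{\beta+1}\to\infty,\qquad na_n^\gamma h^\beta=O(1),\qquad a_n^\gamma=o(h^{\beta+1}).$$
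These imply $d_n=o(n)$ and $d_n\ge cn^{1/\max(\beta,\gamma)}$. So Theorem 1 applies, and the bound in (iii) is $O(\sqrt{d_n}/n)$ uniformly in $x$. The estimate $\zeta_n=O(\Delta_n)+o(a_n^\gamma)$ used in their Lemma 6.2 makes the last term in Corollary 1(b) equal to $O(1/n)+o(a_n^2h)$.

The norming agrees with theirs. If $|\mathcal F\psi(s)|^{-2}\sim C_1|s|^{2\beta}$, then (8) below and the approximate identity property of the Fejér kernel give
$$2\|A\|_F^2\sim\frac{N\Delta_n^3}{\pi}\int w^2\sim\frac{4C_1^2}{\pi(4\beta+1)n^2a_n^3h^{4\beta+1}} .$$

BDP centre at the leading term of $\sigma^2\operatorname{tr}A$, and this needs a further condition. Take $\mathcal F\psi(s)=(1+|s|)^{-2}$, $f_0=0$, $h=n^{-1/10}$ and $a_n=n^{-3/20}$. Their assumptions hold with $\gamma=6$. The leading term has relative error of order $h$, which shifts the standardized statistic by an amount of order $h\sqrt{d_n}=n^{1/40}$. For this reason we centre exactly.

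**Remark 2 (power).** Let $f$ depend on $n$, and put $m_j=K_\psi(f-f_0)(x_j)$. Assume A, B and C, with $\sigma$ fixed, $d_n\to\infty$ and $d_n=o(n)$. Suppose that $|m|^2=o(n)$, $A_{00}|m|^2=o(m^\top Am)$ and
$$\theta_n=\frac{m^\top Am}{\sqrt2\sigma^2\|A\|_F}\to\theta\in[0,\infty].$$
Then $|\hat\varepsilon|^2/N\to\sigma^2$ in probability. Both $|Am|^2$ and $|A^\circ m|^2$ are $O(\|A\|\,m^\top Am)$, so the standardized cross terms between $m$ and $\varepsilon$ have variance $O(\rho_n\theta_n)$. Hence $W_n$ and $V_n$ both equal $W(\varepsilon/\sigma)+\theta_n+o_P(1+\theta_n)$. With $u_{1-\alpha}$ the normal quantile, $\varphi_n$ and the test $I\{W_n>u_{1-\alpha}\}$ therefore have the same limiting power $\Phi(\theta-u_{1-\alpha})$.

## 4 Testing of composite hypotheses

We restrict attention to linear classes,
$$H_0:f\in\{\vartheta_1f_1+\dots+\vartheta_pf_p\mid\vartheta\in\mathbb R^p\}. \tag{4}$$
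Let $P$ be the orthogonal projection onto the span of the vectors $(K_\psi f_i(x_j))_{|j|\le n}$, $i=1,\dots,p$. Let $\pi_n=\max_jP_{jj}$ be the maximal leverage. Replacing $f_0$ by the least squares fit turns the residual vector into $(I-P)Y$. We therefore put
$$\hat V_n=V((I-P)Y),\qquad \hat V_n^*=V((I-P)Z).$$

**Theorem 3.** *Let Assumptions A, B and C and hypothesis (4) hold. There are $d_0$ and $C$, depending only on $\psi$, $\mu$ and $p$, such that for $d_0\le d_n\le n/d_0$ and all $x$,*
$$|\mathbb P(\hat V_n\le x)-\mathbb P(\hat V_n^*\le x)|\le C\Big(\frac{\sqrt{d_n}+x^2}{n}+\frac{\pi_n}{\sqrt{d_n}}\Big).$$

**Example 1.** Suppose that the components of $g=(K_\psi f_1,\dots,K_\psi f_p)^\top$ are bounded, continuous and linearly independent, and that $a_n\to0$ and $na_n\to\infty$. The matrix $\Delta_n\sum_jg(x_j)g(x_j)^\top$ dominates a Riemann sum for $\int_{-R}^Rgg^\top$, which is positive definite for large $R$. Hence $\pi_n=O(\Delta_n)$. If $\lambda\le1$, then $\Delta_n\le d_n/n$, and the rate $\sqrt{d_n}/n$ is unaffected by the estimation of $\vartheta$.

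## 5 Finite sample properties of quadratic forms

In this section $N$ is arbitrary. Let $X_1,\dots,X_N$ be independent, with mean $0$, variance $1$ and fourth moments at most $\mu$. Let $B=(b_{jk})$ be real and symmetric, with zero diagonal and $\sum_{j<k}b_{jk}^2=1$. For real $p_j,q_j$ put
$$Q(x)=\sum_{j<k}b_{jk}x_jx_k,\qquad L=\sum_j\{p_jX_j+q_j(X_j^2-1)\},$$
$$b_*=\max_{j,k}|b_{jk}|,\qquad r_j=\sum_kb_{jk}^2,\qquad\tau=\max_jr_j,\qquad\eta=\sum_j(p_j^2+q_j^2).$$

**Theorem 4.** *If $\|B\|\le c_0:=10^{-6}$, then*
$$d_K\big(Q(X)+L,\;Q(Z)\big)\le C\,(b_*+\tau+\eta), \tag{5}$$
*where $C$ depends only on $\mu$.*

The bound is linear in the maximal influence $\tau$, and it requires no lower bound on any eigenvalue. The constant $c_0$ has not been optimized. Our results thus describe orders of magnitude and are not numerical guarantees for small samples.

Some restriction on $\|B\|$ is needed. If all off-diagonal entries are equal and the $X_j$ are random signs, then $Q(X)$ has an atom of order $N^{-1/2}$, while $b_*+\tau\asymp1/N$.

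The lower bounds use the following companion result.

**Proposition 1.** *Let $\|B\|\le c_0$, and let $\chi$ be a Schwartz function. Then*
$$\mathbb E[L\chi(Q(X))]=O(\sqrt{\eta\tau}). \tag{6}$$
*If all $X_j$ have third moment $\mu_3$, then*
$$\mathbb E\chi(Q(X))-\mathbb E\chi(Q(Z))=\frac{\mu_3^2}{6}\sum_{j<k}b_{jk}^3\;\mathbb E\chi'''(Q(Z))+O(\tau). \tag{7}$$
*The constants depend only on $\mu$ and $\int(1+t^6)|\mathcal F\chi(t)|\,dt$.*

## 6 Proofs

Sections 6.1–6.3 derive the statistical results from Theorem 4 and Proposition 1, which are proved in Section 6.4. Until then, $X=\varepsilon/\sigma$ and $B=\sqrt2A^\circ/\|A^\circ\|_F$. The constants $c$ and $C$ may change from line to line.

### 6.1 Proof of Theorem 1 and Corollary 1

Let $\mathcal D(\theta)=\sum_{|j|\le n}e^{ij\theta}$. This function is real, and $\mathcal D(\Delta_ns)\ge N/2$ for $|s|\le a_n$. By (2), for $m=2,3$,
$$\sum_{j,k}A_{jk}^m=\Big(\frac{\Delta_n^2}{2\pi}\Big)^m\int w(s_1)\cdots w(s_m)\,\mathcal D^2\big(\Delta_n(s_1+\dots+s_m)\big)\,ds . \tag{8}$$

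**Lemma 6.1.** *(a) For every kernel,*
$$|A_{jk}|\le A_{00}=\frac{\sqrt{D_n}}N\|A\|_F,\qquad\sum_kA_{jk}^2\le\frac2N\|A\|_F^2,\qquad\rho_n\ge D_n^{-1/2}\ge N^{-1/2}.$$

*(b) Let Assumptions A and C hold, and put $M=\Delta_n\|w\|_\infty$. Then*
$$\|A\|\le M,\qquad\operatorname{tr}A\asymp Md_n,\qquad cM^2d_n\min(d_n,1)\le\|A\|_F^2\le CM^2d_n .$$
*In particular $D_n\le C\max(d_n,1)$, and $D_n\asymp\rho_n^{-2}\asymp d_n$ if $d_n\ge1$.*

*Proof:* (a) The first claim follows from $w\ge0$ and $\operatorname{tr}A=NA_{00}$. The third follows from $\|A\|_F^2\le\|A\|\operatorname{tr}A$ and the Cauchy–Schwarz inequality.

For the second we use Wiener's argument for positive definite sequences. By (2), $A_{jk}^2=c(j-k)$, where $c(l)=\int e^{il\theta}\nu(d\theta)\ge0$ for all $l\in\mathbb Z$ and $\nu$ is a finite positive measure. Therefore
$$\frac12\sum_kA_{jk}^2\le\sum_l\Big(1-\frac{|l-j|}N\Big)_+c(l)=\frac1N\int e^{ij\theta}\mathcal D^2d\nu\le\frac1N\int\mathcal D^2d\nu=\frac{\|A\|_F^2}N .$$

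(b) Since $\Delta_n/h\le\pi$, Parseval's identity for trigonometric polynomials gives $\|A\|\le M$.

Put $\ell=h^{\lambda-1}/2$. By Assumption A, $w\ge c\|w\|_\infty$ on $[1/h-\ell,1/h]$. Also $\|w\|_1\asymp\ell\|w\|_\infty$, by direct integration if $\lambda=0$ and by l'Hôpital's rule if $\lambda>0$. This gives the order of $\operatorname{tr}A=N\Delta_n^2\|w\|_1/(2\pi)$, and hence the upper bound for $\|A\|_F^2$.

For the lower bound take $m=2$ in (8). Restrict $s_1$ and $-s_2$ to the interval above, with $|s_1+s_2|\le a_n$. This set has measure at least $\ell\min(\ell,a_n)/2$. $\square$

*Proof of Theorem 1.* Choose $d_0$ so large that $\rho_n\le c_0/2$ and $D_n\le N/2$. We have $\|A^\circ\|_F^2=(1-D_n/N)\|A\|_F^2$ and $\|A^\circ\|\le\|A\|$. Lemma 6.1(a) yields
$$\|B\|\le2\rho_n\le c_0,\qquad b_*\le2\sqrt{D_n}/N,\qquad\tau\le8/N. \tag{9}$$
Moreover,
$$W_n=\Big(1-\frac{D_n}N\Big)^{1/2}\big(Q(X)+\sqrt{\eta_n}\,\Lambda\big),\qquad\Lambda=\frac1{\sqrt N}\sum_j(X_j^2-1),\qquad\eta_n=\frac{D_n}{2(N-D_n)} . \tag{10}$$
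Applying Theorem 4 to $X$ and to $Z$ proves (ii).

Let $\omega_i\ge0$ be the eigenvalues of $A/\|A\|_F$. Then $W_n^*$ has the law of $\sum_i\omega_i(Z_i^2-1)/\sqrt2$. The Berry–Esseen theorem gives $d_K(W_n^*,\mathcal N)\le C\sum_i\omega_i^3\le C\rho_n$, and (i) follows.

For (iii), Chebyshev's inequality gives $\mathbb P(X=0)\le\mu/N$. If $X\ne0$, then $V_n=NQ(X)/|X|^2$, so that
$$V_n\le x\iff Q(X)-\frac xN\sum_j(X_j^2-1)\le x .$$
The diagonal part now has $\eta=x^2/N$ instead of $\eta_n$. Theorem 4 and (9) give
$$|\mathbb P(V_n\le x)-\mathbb P(Q(Z)\le x)|\le C(\sqrt{D_n}+x^2)/N, \tag{11}$$
and the same holds for $V_n^*$. This proves (iii) for $|x|\le\log N$.

Diagonalizing $B$ shows that $\mathbb Ee^{\pm Q(Z)}\le e$, so $\mathbb P(|Q(Z)|\ge\log N)\le2e/N$. By (11) at $\pm\log N$, the tails of $V_n$ and $V_n^*$ beyond these points are at most $C(\sqrt{D_n}+\log^2N)/N$. This covers the remaining $x$. $\square$

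*Proof of Corollary 1.* (a) Sufficiency follows from Theorem 1(i). If $d_n$ is bounded along a subsequence, so is $D_n$. The inequality $W_n\ge-\sqrt{D_n/2}$ then excludes a normal limit.

(b) Write $\hat f_n-\tilde f_0=\mathcal J\varepsilon$, where $\mathcal J:\mathbb R^N\to L_2$ is linear and $\mathcal J^*\mathcal J=A$. Let $u$ be the part of $\tilde f_0-f_0$ with frequencies in $[-1/h,1/h]$. Then
$$T_n-\mathbb ET_n=\tilde T_n-\mathbb E\tilde T_n+2\varepsilon^\top\mathcal J^*u,$$
$$|\mathcal J^*u|^2\le\|A\|\,\|u\|_2^2\le\frac{M\|w\|_1\zeta_n^2}{2\pi}\le C\|A\|_F^2\,na_n^2\zeta_n^2 .$$
Thus (10) acquires a linear term with $\sum p_j^2\le Cna_n^2\zeta_n^2/\sigma^2$. The proof of Theorem 1(i) applies with this addition to $\eta$. $\square$

### 6.2 Proof of Theorem 2

Write $\mu_k=\mathbb EX_0^k$. We use smooth functions $\chi$ supported in $[-1,1]$. For any random variables $U$ and $U'$, integration by parts gives
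$$|\mathbb E\chi(U)-\mathbb E\chi(U')|\le\|\chi'\|_1\sup_{|x|\le1}|\mathbb P(U\le x)-\mathbb P(U'\le x)| . \tag{12}$$
By Theorem 1 and (10), both $Q=Q(X)$ and $Q(Z)$ converge in distribution to $\mathcal N$.

(a) We first show that $Q$ and $\Lambda$ are asymptotically independent. Fix $t$, and put
$$\Theta=e^{itQ+is\Lambda},\qquad g_n(s)=\mathbb E\Theta,\qquad S_j=\sum_kb_{jk}X_k .$$
The variable $X_j$ enters $\Theta$ only through the factor $\exp\{itS_jX_j+is(X_j^2-1)/\sqrt N\}$. Expand this factor using $|e^{iu}-1-iu|\le2\min(|u|,u^2)$. Since $\mathbb ES_j^2\le8/N$, dominated convergence gives
$$\mathbb E[(X_j^2-1)\Theta]=i\,\mathbb E\big[\Theta\{t\mu_3S_j+s(\mu_4-1)N^{-1/2}\}\big]+o(N^{-1/2}),$$
uniformly in $j$ and locally uniformly in $s$. Here we restored the expanded factor on the right, at a cost of $O(1/N)$.

We have $\mathbb E(N^{-1/2}\sum_jS_j)^2\le\|B\|^2\to0$. Summing over $j$ therefore yields $g_n'(s)=-(\mu_4-1)sg_n(s)+o(1)$. So $g_n(s)\to\exp\{-t^2/2-(\mu_4-1)s^2/2\}$, as claimed.

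The variables $\Lambda^2$ are uniformly integrable, by the central limit theorem and $\mathbb E\Lambda^2=\mu_4-1$. Put $\chi_n=\chi((1-D_n/N)^{1/2}\,\cdot)$, and expand $\chi_n(Q+\sqrt{\eta_n}\Lambda)$ to second order around $Q$. By (6), (7) and (9),
$$\mathbb E\chi(W_n)=\mathbb E\chi_n(Q(Z))+O(\sqrt{D_n}/N)+\tfrac12\eta_n(\mu_4-1)\mathbb E\chi''(\mathcal N)+o(\eta_n).$$
Subtract the same formula for Gaussian errors. Since $\sqrt{D_n}/N=o(\eta_n)$,
$$\mathbb E\chi(W_n)-\mathbb E\chi(W_n^*)=\tfrac12\eta_n(\mu_4-3)\mathbb E\chi''(\mathcal N)+o(\eta_n). \tag{13}$$
As $\eta_n\asymp d_n/n$, (12) gives the second claim.

The third cumulant of $W_n^*$ is $\kappa_3=2^{3/2}\sum_i\omega_i^3$. It is of order $d_n^{-1/2}$, because $D_n^{-1/2}\le\sum_i\omega_i^3\le\rho_n$. Furthermore,
$$\mathbb Ee^{itW_n^*}=e^{-t^2/2}\big(1+\kappa_3(it)^3/6\big)+O\big(\rho_n^2(1+t^6)\big).$$
This follows by expanding the logarithm if $\rho_n(1+|t|^3)\le1/4$, and it is trivial otherwise. Together with (13) it gives
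$$\mathbb E\chi(W_n)-\mathbb E\chi(\mathcal N)=\tfrac16\kappa_3\mathbb E\chi'''(\mathcal N)+\tfrac12\eta_n(\mu_4-3)\mathbb E\chi''(\mathcal N)+o(\kappa_3+\eta_n).$$
Take an odd $\chi$ with $\mathbb E\chi'''(\mathcal N)\ne0$, and then an even $\chi$ with $\mathbb E\chi''(\mathcal N)\ne0$. Adding the two inequalities obtained from (12) proves the first claim.

(b) Put $v=|X|^2/N$ and $\chi_1(u)=u\chi'(u)$. Then
$$|\chi(V_n)-\chi(Q)+(v-1)\chi_1(Q)|\le C(v-1)^2 .$$
For $v\ge1/2$ this is Taylor's formula for $v\mapsto\chi(Q/v)$. For $v<1/2$ it follows from boundedness.

We have $\mathbb E(v-1)^2=O(1/N)$. Using (6) with $L=v-1$, and then (7), we obtain
$$\mathbb E\chi(V_n)-\mathbb E\chi(V_n^*)=\frac{\mu_3^2}6\sum_{j<k}b_{jk}^3\,\{\mathbb E\chi'''(\mathcal N)+o(1)\}+O(1/N).$$

It remains to bound the sum of cubes from below. For $\lambda=0$ we have $w(s)\ge c\|w\|_\infty$ on $1/(8h)\le|s|\le1/h$. Take $m=3$ in (8), and restrict the integral to
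$$s_1,s_2\in[1/(8h),1/(4h)],\qquad|s_1+s_2+s_3|\le a_n .$$
For $d_n\ge8$ this gives
$$\sum_{j,k}A_{jk}^3\ge cM^3\Delta_n^3N^2h^{-2}a_n\ge cM^3d_n^2/n .$$
The diagonal contributes only $NA_{00}^3=O(M^3d_n^3/n^2)$. Hence $\sum_{j<k}b_{jk}^3\ge c\sqrt{d_n}/n$, and (12) completes the proof. $\square$

### 6.3 Proof of Theorem 3

We may assume $x^2\le N$. Put
$$B_x=B-(2x/N)I,\qquad H=(I-P)B_x(I-P).$$
Under (4) we have $(I-P)Y=\sigma(I-P)X$. The events $\{\hat V_n\le x\}$ and $\{X^\top HX\le0\}$ coincide unless $(I-P)X=0$. That event has probability at most
$$\mathbb P(|X|^2\le N/2)+\mathbb P(|PX|^2\ge N/2)\le C/N .$$

By (9) and $\rho_n\ge N^{-1/2}$, we have $\|B_x\|\le4\rho_n$, and the rows of $B_x$ have squared norm at most $12/N$. The $j$th column of $P$ has norm $\sqrt{P_{jj}}$, and $\operatorname{tr}P\le p$. Consequently $\|H-B_x\|_F\le C\rho_n$ and
$$|(H-B_x)_{jk}|\le C\Big(\frac{\sqrt{P_{jj}}+\sqrt{P_{kk}}}{\sqrt N}+\rho_n\sqrt{P_{jj}P_{kk}}\Big),$$
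$$\sum_kH_{jk}^2\le C\Big(\frac1N+\rho_n^2\pi_n\Big),\qquad\sum_jH_{jj}^2\le C\Big(\frac{1+x^2}N+\rho_n^2\pi_n\Big).$$
The off-diagonal part $H^\circ$ of $H$ satisfies $\|H^\circ\|\le8\rho_n$ and $\|H^\circ-B\|_F\le C\rho_n$. For large $d_0$ we thus have $\|H^\circ\|_F\ge1$, and Theorem 4 applies to $\sqrt2H^\circ/\|H^\circ\|_F$. Using it for both $X$ and $Z$ gives
$$d_K(X^\top HX,Z^\top HZ)\le C\Big(\frac{\sqrt{D_n}+x^2}N+\sqrt{\frac{\pi_n}N}+\rho_n\pi_n\Big).$$
Since $\sqrt{\pi_n/N}\le\sqrt{d_n}/N+\pi_n/\sqrt{d_n}$, the theorem follows. $\square$

### 6.4 Proof of Theorem 4 and Proposition 1

We follow the Fourier method of Bentkus and Götze (1996, 1999). From that work we take symmetrization, the splitting into blocks, and the multiplicative inequality together with its integration. The ingredient that replaces their lower bounds on eigenvalues is Lemma 6.2.

Put
$$\delta=b_*+\tau,\qquad\mathcal M(t)=\min\{1,|t|^{-1}+\delta|t|\},\qquad\mathcal M(0)=1 .$$
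Note that $\sum_jr_j=2$ and $b_*^2\le\tau\le c_0^2$.

**Lemma 6.2.** *Let $G=(g_{jk})$ be a rectangular matrix with $1/200\le\|G\|_F^2\le1$ and $\|G\|\le c_0$. Suppose that the absolute entries and the squared row and column norms of $G$ are at most $\delta$. Let the coordinates of $U$ and $U'$ be mutually independent, with nonnegative characteristic functions, variances in $[1,2]$ and fourth moments at most $\mu_1$. Then*
$$0\le\mathbb Ee^{itU^\top GU'}\le C(\mu_1)\,\mathcal M(t)^{32}.$$

*Proof:* Put $R^2=2\mu_1$. We may assume $t\ne0$ and $R^2\delta|t|\le1$, since otherwise $\mathcal M(t)\ge R^{-2}$.

Index the rows and the columns by disjoint sets. For each index $j$, let $\Pi_j$ be the law of the corresponding coordinate, restricted to $[-R,R]$. This measure is symmetric, and $1/2\le\int v^2\Pi_j(dv)\le2$. Define
$$\Psi_j(y)=\int(1-\cos vy)\,\Pi_j(dv).$$
The characteristic function of the coordinate lies between $0$ and $e^{-\Psi_j}$. Moreover $|\Psi_j''|\le2$, and $(\Psi_j')^2\le4\Psi_j$ by the Cauchy–Schwarz inequality.

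Let $(\Xi_k(s))_{s\ge0}$ be independent compound Poisson processes with Lévy measures $\Pi_k$, one for each column. Put $y(s)=tG\Xi(s)$ and $\Psi(y)=\sum_j\Psi_j(y_j)$, the sum running over the rows. Conditioning first on $U$ and then on $\Xi$ gives
$$0\le\mathbb Ee^{itU^\top GU'}\le\mathbb Ee^{itU^\top G\Xi(1)}\le\mathbb Ee^{-\Psi(y(1))}. \tag{14}$$
We bound the right-hand side by showing that the drift of $\Psi(y(s))$ dominates its fluctuations.

Let $\mathcal L$ be the generator of $y(s)$. By the symmetry of $\Pi_k$,
$$\mathcal L\Psi(y)=\sum_{j,k}\iint\cos(uy_j)\{1-\cos(tuvg_{jk})\}\,\Pi_j(du)\Pi_k(dv).$$
Here $|tuvg_{jk}|\le1$, and $x^2/4\le1-\cos x\le x^2/2$ for $|x|\le1$. Writing $\cos(uy_j)=1-(1-\cos uy_j)$, we find
$$\mathcal L\Psi\ge t^2(c_1-R^2\delta\Psi),\qquad c_1=1/3200 . \tag{15}$$

Put $z=16+R^2t^2\delta/c_0^2$ and $\Omega=z+\Psi$. Let $G_k$ be the $k$th column of $G$. The jump $J_k(v)=\Psi(y+tvG_k)-\Psi(y)$ satisfies
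$$|J_k(v)|\le|tv\,G_k^\top\nabla\Psi|+t^2v^2|G_k|^2 .$$
Since $|\nabla\Psi|^2\le4\Psi$ and $R^2t^2\delta\le c_0^2\Omega$, it follows that
$$|J_k(v)|\le(2c_0+c_0^2)\Omega\le\Omega/2\qquad(|v|\le R),$$
$$\sum_k\int J_k^2\,d\Pi_k\le16c_0^2t^2\Psi+4R^2t^4\delta\le20c_0^2t^2\Omega .$$
Taylor's formula for $x\mapsto x^{-16}$ and (15) now yield
$$\mathcal L(\Omega^{-16})\le-16t^2\Omega^{-17}\big(c_1-R^2\delta\Omega-20\cdot17\cdot2^{17}c_0^2\big)\le-8c_1t^2\Omega^{-17}+16R^2t^2\delta\,\Omega^{-16}.$$

Let $u(s)=\{\mathbb E\,\Omega(y(s))^{-16}\}^{-1/16}>0$. The jump rate is finite and the functions involved are bounded. Dynkin's formula and Jensen's inequality therefore give
$$u'\ge\tfrac12c_1t^2-R^2t^2\delta\,u .$$
Using $1-e^{-x}\ge x/(1+x)$, we obtain $u(1)\ge c_1t^2/\{2(1+R^2t^2\delta)\}$.

Finally, $z\ge16$ implies $e^{-\Psi}\le(1+\Psi/z)^{-16}$. So the right-hand side of (14) is at most
$$\Big(\frac z{u(1)}\Big)^{16}\le C\Big(\frac{(1+t^2\delta)^2}{t^2}\Big)^{16}=C\,(|t|^{-1}+\delta|t|)^{32}.\qquad\square$$

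Next we partition the indices. Assign them independently and uniformly to $18$ classes $I_1,I_1',\dots,I_9,I_9'$. The sum $\sum_{j\in I_m,k\in I_m'}b_{jk}^2$ has mean $1/162$. By the Efron–Stein inequality its variance is at most $\frac12\sum_jr_j^2\le c_0^2$. Chebyshev's inequality shows that for some partition all nine sums are at least $1/200$.

Fix such a partition, and call $I_m\cup I_m'$ the $m$th block. Each submatrix $G=(b_{jk})_{j\in I_m,k\in I_m'}$ satisfies the conditions of Lemma 6.2.

Below, $\xi$ has independent coordinates with mean $0$, variance $1$ and fourth moments at most $4\mu$. A real variable $F=\sum_jf_j(\xi_j)$ is called *additive*, and $F^{[m]}$ denotes its partial sum over the $m$th block.

**Lemma 6.3.** *(a) For additive $F_0,\dots,F_q$ with $0\le q\le6$,*
$$\big|\mathbb E\,F_1\cdots F_q\,e^{itQ(\xi)+iF_0}\big|\le C\mathcal M(t)^8\max_{m_1,\dots,m_q}\mathbb E\big|F_1^{[m_1]}\cdots F_q^{[m_q]}\big| .$$
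*This remains true if at most two coordinates of $\xi$ are replaced by arbitrary constants.*

*(b) The characteristic function $\phi$ of $Q(\xi)+F_0$ satisfies*
$$\int_{\delta^{-1/2}}^{1/\delta}|\phi(t)|\,\frac{dt}t\le C\delta .$$

*Proof:* Let $x$ and $y$ be independent random vectors with independent copies $x'$ and $y'$. For real functions $f$ and $g$, two applications of the Cauchy–Schwarz inequality give
$$\big|\mathbb Ee^{itx^\top Gy+if(x)+ig(y)}\big|^4\le\mathbb Ee^{it(x-x')^\top G(y-y')} . \tag{16}$$

(a) Expand the product into $9^q$ terms. For each term, some block contains no constant coordinate and differs from $m_1,\dots,m_q$. Condition on the coordinates outside that block, and apply (16) and Lemma 6.2.

(b) Let $\xi'$ be an independent copy of $\xi$, and put $\xi^\pm=(\xi\pm\xi')/2$. With independent random signs $\epsilon_j$ and coordinatewise products, $(\xi,\xi')$ has the law of $(\xi^++\epsilon\xi^-,\,\xi^+-\epsilon\xi^-)$.

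Given $\xi^\pm$, the phase in $\phi(t)\overline{\phi(s)}$ is then $(t-s)Q(\epsilon\xi^-)$ plus an additive function of the signs. Apply (16) to the signs in the first block, and average using Jensen's inequality. The resulting variables $(\epsilon_j-\epsilon_j')\xi_j^-$ have variance $1$ and characteristic function $(1+|\mathbb Ee^{iu\xi_j}|^2)/2\ge0$. Lemma 6.2 yields
$$|\phi(t)\phi(s)|\le C\mathcal M(t-s)^8 . \tag{17}$$

For $0<u<1$ let $E_u=\{t\in[0,1/\delta]:|\phi(t)|>u\}$. By (17) there is $\ell=Cu^{-1/4}\ge1$ such that any two points of $E_u$ are at distance at most $\ell$ or at least $1/(\delta\ell)$. Hence $E_u$ meets each interval $[k/(\delta\ell),(k+1)/(\delta\ell))$ in a set of diameter at most $\ell$. For $k=0$ this set lies in $[0,\ell]$, because $0\in E_u$. If $\ell<\delta^{-1/2}$, it follows that
$$\int_{E_u\cap[\delta^{-1/2},1/\delta]}\frac{dt}t\le\sum_{1\le k\le\ell}\frac{\delta\ell^2}k\le\delta\ell^3 .$$
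If $\ell\ge\delta^{-1/2}$, this integral is at most $\log\ell\le\delta\ell^3$. Integrate over $u$, using $\int_0^1u^{-3/4}du<\infty$. $\square$

We turn to the low frequencies. Write $Q(\xi)=Q^{(j)}+\xi_jS_j$, where $S_j=\sum_lb_{jl}\xi_l$. We repeatedly use $\mathbb E(c^\top\xi)^4\le C|c|^4$.

Let $\nu_j$ be the law of $\xi_j$ minus the standard normal law. Its moments of order $0$, $1$ and $2$ vanish, so for $l=0,1,2$,
$$\int y^le^{iuy}\nu_j(dy)=(iu)^{3-l}\int\!\!\int_0^1\frac{(1-\theta)^{2-l}}{(2-l)!}\,y^3e^{i\theta uy}\,d\theta\,\nu_j(dy). \tag{18}$$
In the replacement arguments below, each remaining coordinate has its original law or the standard normal law. Lemma 6.3 applies to all these vectors.

**Lemma 6.4.** *With $Q$ and $L$ evaluated at $\xi$,*
$$|\mathbb ELe^{itQ}|\le C\sqrt{\eta\tau}\,(t^2+|t|^3)\mathcal M(t)^8, \tag{19}$$
$$|\mathbb Ee^{it(Q+L)}-\mathbb Ee^{itQ}|\le C(\eta+\tau)(t^2+t^4)\mathcal M(t)^8. \tag{20}$$

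*Proof:* Write $L=c^\top\xi+\sum_jq_jh_j(\xi_j)$, where $h_j(x)=x^2-x\,\mathbb E\xi_j^3-1$ and $|c|^2\le C\eta$.

The variable $h_j(\xi_j)$ is orthogonal to $1$ and $\xi_j$, and $\mathbb E|h_j(\xi_j)|\xi_j^2\le C$. Expand $e^{it\xi_jS_j}$ to first order with integral remainder, condition on $\xi_j$, and use Lemma 6.3(a). This gives
$$|\mathbb Eh_j(\xi_j)e^{itQ}|\le Ct^2r_j\mathcal M(t)^8 .$$
Moreover $\sum_j|q_j|r_j\le\sqrt{2\eta\tau}$.

By symmetry, $\mathbb E(c^\top Z)e^{itQ(Z)}=0$. Replace the coordinates of $\xi$ by those of $Z$ one at a time. The $j$th difference is
$$\int\mathbb E\Big[\Big(c_jy+\sum_{l\ne j}c_l\xi_l\Big)e^{itQ^{(j)}+itS_jy}\Big]\nu_j(dy).$$
By (18) and Lemma 6.3(a), its modulus is at most $C(t^2|c_j|r_j+|t|^3|c|\,r_j^{3/2})\mathcal M(t)^8$. Summing over $j$ proves (19).

Finally,
$$\mathbb Ee^{it(Q+L)}-\mathbb Ee^{itQ}=it\,\mathbb ELe^{itQ}-t^2\int_0^1(1-\theta)\,\mathbb EL^2e^{itQ+it\theta L}\,d\theta .$$
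The last expectation is $O(\eta\mathcal M(t)^8)$ by Lemma 6.3(a). This proves (20). $\square$

For $j<k$, let $\Gamma_{jk}(y,z)$ be the expectation of $e^{it(Q-b_{jk}yz)}$ under the following law. Coordinates $j$ and $k$ equal $y$ and $z$, the other coordinates below $k$ are standard normal, and those above $k$ are taken from $\xi$. Put $e_3(u)=e^{iu}-1-iu+u^2/2$ and
$$\mathcal R(t)=\sum_{j<k}\iint e_3(tb_{jk}yz)\,\Gamma_{jk}(y,z)\,\nu_j(dy)\nu_k(dz).$$

**Lemma 6.5.** *Suppose in addition that $r_j\mathbb E\xi_j^6\le C$ for all $j$. Then*
$$|\mathbb Ee^{itQ(\xi)}-\mathbb Ee^{itQ(Z)}-\mathcal R(t)|\le C\tau(t^4+t^6)\mathcal M(t)^8,\qquad|\mathcal R(t)|\le Cb_*|t|^3\mathcal M(t)^8 .$$

*Proof:* The second bound follows from $|e_3(u)|\le|u|^3/6$ and $|\Gamma_{jk}|\le C\mathcal M(t)^8$.

For the first, telescope the difference of the two product measures twice (Bergström's identity). This gives
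$$\mathbb Ee^{itQ(\xi)}-\mathbb Ee^{itQ(Z)}=\sum_j\int\Gamma_j\,d\nu_j+\sum_{j<k}\iint e^{itb_{jk}yz}\,\Gamma_{jk}(y,z)\,\nu_j(dy)\nu_k(dz),$$
where $\Gamma_j(y)=\mathbb E[e^{itQ(Z)}\mid Z_j=y]$.

The function $\Gamma_j$ is even, so its cubic Taylor coefficient at $0$ vanishes. By Lemma 6.3(a), $|\Gamma_j^{(4)}|\le Ct^4r_j^2\mathcal M(t)^8$. The first sum is thus $O(\tau t^4\mathcal M(t)^8)$.

In the second sum, expand $e^{itb_{jk}yz}$ to second order. The remainders add up to $\mathcal R(t)$. Apply (18) in both variables, followed by Lemma 6.3(a) and Hölder's inequality. The term of order $l\in\{0,1,2\}$ is then bounded by
$$C|t|^{6-l}|b_{jk}|^l\mathcal M(t)^8\max\mathbb E|SS'|^{3-l},$$
where $S$ and $S'$ range over the block parts of $S_j$ and $S_k$, with coordinates $j$ and $k$ omitted. It remains to show that the factors $|b_{jk}|^l\max\mathbb E|SS'|^{3-l}$ sum to $O(\tau)$.

For $l=2$ the sum is at most $\tau\sum_{j<k}b_{jk}^2=\tau$. For $l=1$ it is at most
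$$C\sum_{j,k}|b_{jk}|r_jr_k\le C\|B\|_F\sum_jr_j^2\le C\tau .$$

For $l=0$ use $2|SS'|^3\le S^4S'^2+S^2S'^4$. In the expansion of $\mathbb ES^4S'^2$, terms in which some index occurs exactly once vanish. So moments above the fourth occur only when all six indices coincide. Hence
$$\mathbb ES^4S'^2\le Cr_j^2r_k+C\sum_{m:\,r_m>0}\frac{b_{jm}^4b_{km}^2}{r_m} .$$
Since $\sum_jb_{jm}^4\le r_m^2$ and $\sum_kb_{km}^2=r_m$, the sum over $j$ and $k$ is at most $C\sum_mr_m^2\le C\tau$. $\square$

*Proof of Theorem 4.* We first truncate without changing the first two moments. If $r_j=0$, put $\xi_j=X_j$. Otherwise let $\mathcal E_j$ be the union of $\{X_j^2>1/r_j\}$ and an independent event of probability $r_j^2$. Then
$$r_j^2\le\mathbb P(\mathcal E_j)\le(1+\mu)r_j^2 .$$
Outside $\mathcal E_j$ put $\xi_j=X_j$. On $\mathcal E_j$ put $\xi_j=m_j\pm s_j$ with an independent fair sign, where $m_j$ and $s_j^2$ are the mean and variance of $X_j$ given $\mathcal E_j$. Do this independently for all $j$.

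The first two moments are preserved. Also $(m_j\pm s_j)^4\le4\mathbb E[X_j^4\mid\mathcal E_j]\le4\mu/r_j^2$. It follows that
$$\mathbb E\xi_j^4\le4\mu,\qquad r_j\mathbb E\xi_j^6\le C,\qquad\mathbb P(\xi\ne X)\le C\tau,\qquad|\mathbb E\xi_j^3-\mathbb EX_j^3|\le C\sqrt\tau, \tag{21}$$
the last bound by Hölder's inequality. It therefore suffices to prove (5) for $\xi$.

Let $\phi$ be the characteristic function of $Q+L$ evaluated at $\xi$, and $\phi_0$ that of $Q(Z)$. Lemmas 6.4 and 6.5 give
$$|\phi(t)-\phi_0(t)|\le C(\delta+\eta)(t^2+t^6)\mathcal M(t)^8 .$$
On $(0,\delta^{-1/2}]$ we have $\mathcal M(t)\le\min(1,2/t)$. On $[\delta^{-1/2},1/\delta]$ we apply Lemma 6.3(b) to $\phi$ and to $\phi_0$. Together,
$$\int_0^{1/\delta}|\phi(t)-\phi_0(t)|\,\frac{dt}t\le C(\delta+\eta).$$

If $\gamma_i$ are the eigenvalues of $B$, then $\sum_i\gamma_i^2=2$. By the concavity of the logarithm,
$$|\phi_0(t)|=\prod_i(1+t^2\gamma_i^2)^{-1/4}\le(1+c_0^2t^2)^{-1/(2c_0^2)} .$$
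So $Q(Z)$ has a density bounded by an absolute constant. Esseen's smoothing inequality with cut-off $1/\delta$ proves (5). $\square$

*Proof of Proposition 1.* Formula (6) follows from (19) with $\xi=X$ and Fourier inversion.

For (7) use the truncated variables. By (21) this changes $\mathbb E\chi(Q)$ by $O(\tau)$. We claim that
$$|\Gamma_{jk}(y,z)-\phi_0(t)|\le C\sqrt\tau\,(1+|t|^3)(1+|y|+|z|).$$
Indeed, deleting the terms containing $y$ and $z$, and inserting standard normal coordinates at $j$ and $k$, costs at most $C|t|\sqrt\tau(1+|y|+|z|)$. Replacing the remaining coordinates one at a time costs at most $C|t|^3\sum_lr_l^{3/2}\le C|t|^3\sqrt\tau$, by (18).

Now use $|e_3(u)-(iu)^3/6|\le u^4/24$, the last bound in (21), and $\sum_{j<k}|b_{jk}|^3\le b_*\le\sqrt\tau$. We obtain
$$\mathcal R(t)=\frac{(it)^3}6\,\mu_3^2\,\phi_0(t)\sum_{j<k}b_{jk}^3+O\big(\tau(1+t^6)\big).$$
Lemma 6.5 and Fourier inversion give (7). $\square$
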